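# MINIMUM-ENERGY TRANSPORT MATCHING BY GLUING EULER STEPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of *Posterior Transport Matching for Inverse Problems* realizes every finite-action curve of probability laws by a diffusion of least control energy. Its existence assertion contains the Ambrosio–Figalli–Trevisan superposition principle, which the original proof invokes. We prove the general form of the theorem, including that principle, from textbook stochastic calculus. After a Gaussian blur, Euler steps sampled from the prescribed curve fit together up to a small error in total variation. Gluing them gives processes whose coefficients have exactly the prescribed space-time law. One passage to the limit then produces the diffusion together with its Brownian motion. The coefficients may be Borel, unbounded and degenerate, and the marginals need neither densities nor moments.

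## 1 INTRODUCTION

Posterior Transport Matching (PTM) prescribes input laws $q_s$ that given maps $\Psi_s$ send to a posterior $\pi$ (Anonymous, 2026). Theorem 1 of that paper, stated in full in its Appendix C.1, determines when a controlled diffusion can have these marginals and identifies the cheapest control.

The control comes from a short Hilbert-space argument. The hard part is to construct a process from the resulting Fokker–Planck equation, and for this the PTM paper cites the superposition principle of Trevisan (2016). The zero-action case of the theorem is that principle itself. A simpler proof of the theorem must therefore give a simpler proof of superposition.

Our approach is to sample the coefficients where the usual proof averages them. Averaging gives a smooth equation, which must then be solved and shown to have a unique solution. Sampling gives steps with constant coefficients, which need only be joined. The proof has three parts:

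- **Consistency in total variation.** The end of each blurred Euler step has almost the same law as the start of the next. The sum of all mismatches tends to zero.
- **Exact coefficient laws.** Maximal couplings join the steps without changing their individual laws. Tightness and identification of the limit then reduce to the case of bounded Lipschitz coefficients.
- **Minimum energy.** Riesz representation and a completed square give the variational statements. This classical part follows the PTM paper.

The closest earlier arguments are the mollification proofs of Figalli (2008) and Trevisan (2016), and the concatenation of path fragments by Brunick & Shreve (2013). The contribution here is the total-variation estimate that lets a concatenation start from the equation alone. We know of no earlier proof by this route. Appendix C gives further attribution.

## 2 Background and Motivation: Prescribed Marginals

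Let $Q=[0,T]\times\mathbb R^d$, and let $(q_s)_{0\le s\le T}$ be a narrowly continuous curve of probability measures on $\mathbb R^d$. Put $\mathrm m(\mathrm ds,\mathrm dx)=\mathrm ds\,q_s(\mathrm dx)$. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_q$ for the norm of $L^2(\mathrm m)$, and $q_s(f)=\int f\,\mathrm dq_s$.

Fix Borel maps $\Psi,b^0:Q\to\mathbb R^d$ and $\sigma:Q\to\mathbb R^{d\times r}$, and a probability measure $\pi$, such that

$$(\Psi_s)_\#q_s=\pi\ \text{ for all }s,\qquad \int\big(|b^0|+|\sigma|^2\big)\,\mathrm{dm}<\infty. \tag{1}$$

Set $a=\sigma\sigma^\top$ and $L^0=b^0\cdot\nabla+\frac12a:\nabla^2$. For test functions $\phi\in C_c^\infty((0,T)\times\mathbb R^d)$, define

$$\ell(\phi)=-\int(\partial_s\phi+L^0\phi)\,\mathrm{dm},\qquad \mathcal J(\phi)=\tfrac12\|\sigma^\top\nabla\phi\|_q^2-\ell(\phi),\qquad \mathcal A=-2\inf_\phi\mathcal J(\phi). \tag{2}$$

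Let $\mathsf G$ be the closure of the fields $\sigma^\top\nabla\phi$ in $L^2(\mathrm m;\mathbb R^r)$. A *realization* of $q$ is a filtered probability space carrying an $r$-dimensional Brownian motion $W$, a progressively measurable control $\beta$, and a continuous adapted process $X$ with

$$\mathrm dX_s=\big[b^0_s(X_s)+\sigma_s(X_s)\beta_s\big]\mathrm ds+\sigma_s(X_s)\,\mathrm dW_s,\qquad X_s\sim q_s\ \text{ for all }s,\qquad \mathbb E\int_0^T|\beta_s|^2\mathrm ds<\infty. \tag{3}$$

**Unblurred steps do not fit together.** Let $q_s$ be the point mass at $(\cos s,\sin s)$, driven by the rotation field with no noise. An Euler step of length $\delta$ ends on the circle of radius $\sqrt{1+\delta^2}$. Its law is singular with respect to every $q_s$, however small $\delta$ is.

**A blur makes the mismatch summable.** Now add independent Gaussian noise of width $\varepsilon$. The position error $O(\delta^2)$ becomes a total-variation error $O(\delta^2/\varepsilon)$, whose sum over $T/\delta$ steps tends to zero. Lemma 1 shows that the sum still tends to zero for arbitrary integrable coefficients.

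**Standard tools.** We use Riesz representation in Hilbert space, Itô's formula, and the following facts (Karatzas & Shreve, 1991, Sections 2.4 and 3.2–3.3, for the last two).

- Bounded Lipschitz functions are dense in $L^1(\mathrm m)$ and $L^2(\mathrm m)$. Translation is continuous in $L^1(\mathbb R^{1+d})$.
- For $M=\int\Sigma\,\mathrm dW$, Doob's inequality gives $\mathbb E\sup_t|M_t|^2\le4\mathbb E\int_0^T|\Sigma_s|^2\mathrm ds$. If $|\Sigma|\le K$, then $\mathbb E|M_t-M_s|^4\le CK^4|t-s|^2$.
- Write $\operatorname{osc}_\theta(x)=\sup_{|t-s|\le\theta}|x_t-x_s|$. Continuous processes $X^n$ are tight exactly when their initial values are tight and $\lim_{\theta\downarrow0}\sup_n\mathbb P(\operatorname{osc}_\theta(X^n)>\alpha)=0$ for every $\alpha>0$. A uniform bound $\mathbb E|X^n_t-X^n_s|^4\le C|t-s|^2$ implies the second condition (Kolmogorov). A tight sequence has a subsequence converging in law (Prokhorov).

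## 3 METHOD

Let $b:Q\to\mathbb R^d$ be Borel and $\mathrm m$-integrable, and put $L=b\cdot\nabla+\frac12a:\nabla^2$. Until Section 3.3, assume the Fokker–Planck equation

$$\int(\partial_s\phi+L\phi)\,\mathrm{dm}=0\qquad\text{for every test function }\phi. \tag{4}$$

Fix $\varepsilon>0$ and an integer $N\ge2$. Set $\delta=T/N$, $t_k=k\delta$ and $I_k=[t_k,t_{k+1})$. Let $\gamma$ be the density of $\mathcal N(0,\varepsilon^2\mathrm{Id})$, and let $\mathrm m_k$ be the probability measure $\delta^{-1}\mathrm m|_{I_k\times\mathbb R^d}$.

Take independently a *label* $\zeta=(S,\xi)\sim\mathrm m_k$, a standard Gaussian vector $Z$, and a Brownian motion $W$. The $k$th *blurred Euler step* has endpoints

$$U=\xi+\varepsilon Z,\qquad V=U+\delta\,b(\zeta)+\sigma(\zeta)W_\delta. \tag{5}$$

Denote their strictly positive densities by $u_k$ and $v_k$. Algorithm 1 joins these steps. Each draw in it uses fresh randomness independent of $W$.

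> **Algorithm 1** Gluing blurred Euler steps
>
> Draw $U_0\sim u_0$ and set $X_0=U_0$. For $k=0,\dots,N-1$:
>
> 1. **Label.** Draw $\zeta_k$ from $\gamma(U_k-x)\,\mathrm m_k(\mathrm ds,\mathrm dx)/u_k(U_k)$.
> 2. **Move.** For $t\in[t_k,t_{k+1}]$, set $X_t=X_{t_k}+(t-t_k)b(\zeta_k)+\sigma(\zeta_k)(W_t-W_{t_k})$. Put $V_k=U_k+X_{t_{k+1}}-X_{t_k}$.
> 3. **Glue** (if $k<N-1$). With probability $1\wedge(u_{k+1}/v_k)(V_k)$, set $U_{k+1}=V_k$. Otherwise *reset*: draw $U_{k+1}$ from the density proportional to $(u_{k+1}-v_k)^+$.

A reset moves only the auxiliary point $U_{k+1}$, so $X$ is always continuous. If no reset occurs, then $X_{t_k}=U_k$ for all $k<N$.

### 3.1 Consistency in Total Variation

**Lemma 1 (Summed mismatch).** *For each fixed $\varepsilon>0$,*

$$e(\varepsilon,N):=\sum_{k=0}^{N-2}\|v_k-u_{k+1}\|_{L^1}\longrightarrow0\qquad(N\to\infty). \tag{6}$$

The blur turns a bounded test function into a smooth one. Against it, $v_k-u_k$ and $u_{k+1}-u_k$ have the same leading term, by Itô's formula and by Equation (4) respectively. This is the only use of the Fokker–Planck equation. The proof is in Appendix A.1.

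### 3.2 Passage to the Limit

**Proposition 1 (Superposition).** *Under Equation (4), the equation $\mathrm dX_s=b_s(X_s)\mathrm ds+\sigma_s(X_s)\mathrm dW_s$ has a weak solution with $X_s\sim q_s$ for every $s\in[0,T]$.*

By Lemma 1, resets are rare, so the labels stay close to the path. Each label has exactly the law $\mathrm m_k$. Replacing $(b,\sigma)$ by nearby bounded Lipschitz coefficients therefore causes an error that is small uniformly in $\varepsilon$ and $N$. Appendix A.2 uses this one replacement both to prove tightness and to identify the limit.

### 3.3 The Minimum-Energy Control

**Theorem 1 (Minimum-energy transport matching; Anonymous, 2026).** *Let $q$ be narrowly continuous and assume Equation (1).*

*(a) A realization of $q$ exists if and only if $\mathcal A<\infty$.*

*(b) In that case $\mathcal J$, as a function of $\sigma^\top\nabla\phi$, extends continuously to $\mathsf G$ and has a unique minimizer $h^*$ there. Some realization has $\beta_s=h^*_s(X_s)$, and it attains*

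$$\min_{\text{realizations}}\mathbb E\int_0^T|\beta_s|^2\mathrm ds=\|h^*\|_q^2=\mathcal A. \tag{7}$$

*Every realization satisfies $\Psi_s(X_s)\sim\pi$ for all $s$.*

*(c) $\mathcal A=0$ if and only if $\partial_sq_s=(L^0_s)^*q_s$ in distributions.*

*(d) If $b^0=0$, $\sigma=\mathrm{Id}$ and $q_s=\pi*\mathcal N(0,s\,\mathrm{Id})$, then $h^*=0$.*

Parts (a)–(c) are the general diffusion form in the PTM paper, under the same hypotheses. In particular, the competing controls may depend on the whole past. The case $b^0=0$, $\sigma=\mathrm{Id}$, together with (d), is the version in its main text. The proof is in Appendix B.

## 4 Comparison of Proofs

The PTM proof is short on the page because it cites superposition. Table 1 compares the two arguments with that citation unfolded.

Table 1: **What each proof requires.**

| Task | PTM with Trevisan (2016, Appendix A) | This paper |
|---|---|---|
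| Approximating processes | Solutions of regularized martingale problems | Steps with constant coefficients |
| Control of their marginals | Uniqueness for regularized Fokker–Planck equations | Lemma 1 |
| Tightness | A refined Lévy-type modulus estimate with superlinear gauges | Doob's inequality and Kolmogorov's criterion |
| Limits of path laws | Successive passages from smooth to bounded to unbounded coefficients | One |
| Driving Brownian motion | Reconstructed with a pseudoinverse on an enlarged space | Carried through the limit |
| Optimal control | Riesz representation and Itô's formula | The same |

Trevisan identifies the modulus estimate as the main difficulty of his proof. Here the exact law of the labels reduces tightness to Step 3 of Appendix A.2.

## 5 Conclusion

The minimum-energy theorem follows from one consistency estimate, one weak limit and a completed square. The proof uses no prior existence or uniqueness theorem for a stochastic or partial differential equation. Like the original statement, it asserts uniqueness of the optimal control field, but not of the path law.

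## A Construction of the Diffusion

### A.1 Lemma 1: proof

Fix $k\le N-2$ and a Borel function $g$ with $|g|\le1$. Put $f=\gamma*g$ and $F(s)=q_s(L_sf)$. The function $f$ and its derivatives up to order three are bounded by a constant $C_\varepsilon$. This constant depends only on $\varepsilon$ and $d$, and may grow from line to line. We compare both $\int g\,(v_k-u_k)$ and $\int g\,(u_{k+1}-u_k)$ with $\int_{I_k}F$.

**The Euler step.** Fix $z=(s,x)\in Q$ and put $D_\tau=\tau b(z)+\sigma(z)W_\tau$. Itô's formula gives

$$\mathbb Ef(x+D_\delta)-f(x)=\int_0^\delta\mathbb E\big[b(z)\cdot\nabla f(x+D_\tau)+\tfrac12a(z):\nabla^2f(x+D_\tau)\big]\mathrm d\tau.$$

Replacing $x+D_\tau$ by $x$ changes each derivative by at most $C_\varepsilon(1\wedge|D_\tau|)$. Also $\mathbb E|D_\tau|\le\delta|b(z)|+\sqrt\delta\,|\sigma(z)|$. Hence

$$\big|\mathbb Ef(x+D_\delta)-f(x)-\delta L_sf(x)\big|\le C_\varepsilon\,\delta\,\rho_\delta(z),\qquad \rho_\delta:=\big(|b|+|\sigma|^2\big)\big(1\wedge(\delta|b|+\sqrt\delta\,|\sigma|)\big).$$

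Integrate against $\mathrm m_k(\mathrm dz)$. Since $f(x)=\mathbb Eg(x+\varepsilon Z)$, Equation (5) gives

$$\Big|\int g\,(v_k-u_k)-\int_{I_k}F\Big|\le C_\varepsilon\int_{I_k\times\mathbb R^d}\rho_\delta\,\mathrm{dm}. \tag{A.1}$$

**The prescribed curve.** Equation (4) implies

$$q_t(f)-q_s(f)=\int_s^tF(\tau)\,\mathrm d\tau\qquad(0\le s\le t\le T). \tag{A.2}$$

For a compactly supported smooth function in place of $f$, this follows by testing with its products with functions of time and using narrow continuity. Apply that case to $f(x)\kappa(x/R)$, where $\kappa\in C_c^\infty$ equals one near the origin, and let $R\to\infty$. The integrands on the right are dominated by a multiple of $|b|+|\sigma|^2$.

We have $\int g\,u_k=\delta^{-1}\int_{I_k}q_s(f)\,\mathrm ds$ and $I_{k+1}=I_k+\delta$. Thus Equation (A.2) yields

$$\int g\,(u_{k+1}-u_k)=\frac1\delta\int_0^\delta\!\int_{I_k}F(s+\tau)\,\mathrm ds\,\mathrm d\tau.$$

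By Fubini's theorem, $F(s)=\int g(y)p_s(y)\,\mathrm dy$ for almost every $s$, where

$$p_s(y)=\int\big[b_s(x)\cdot\nabla\gamma(x-y)+\tfrac12a_s(x):\nabla^2\gamma(x-y)\big]q_s(\mathrm dx).$$

Extend $p$ by zero for $s\notin[0,T]$. Then $p\in L^1(\mathbb R^{1+d})$, with norm at most $C_\varepsilon\int(|b|+|\sigma|^2)\,\mathrm{dm}$, and

$$\Big|\int g\,(u_{k+1}-u_k)-\int_{I_k}F\Big|\le\frac1\delta\int_0^\delta\!\int_{I_k}\|p_{s+\tau}-p_s\|_{L^1}\,\mathrm ds\,\mathrm d\tau. \tag{A.3}$$

**Summation.** The right sides of Equations (A.1) and (A.3) do not involve $g$. For each $k$, take $g=\operatorname{sign}(v_k-u_{k+1})$. Summing over $k$ gives

$$e(\varepsilon,N)\le C_\varepsilon\int\rho_\delta\,\mathrm{dm}+\sup_{0\le\tau\le\delta}\int_{\mathbb R}\|p_{s+\tau}-p_s\|_{L^1}\,\mathrm ds.$$

As $\delta\to0$, the first term vanishes by dominated convergence and the second by continuity of translation. ∎

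### A.2 Proposition 1: proof

**Step 1: the glued process.** Generate the draws of Algorithm 1 from independent uniform variables that are independent of $W$. Let $\mathcal F_t$ be generated by all these variables and by $(W_s)_{s\le t}$. Then $W$ is an $(\mathcal F_t)$-Brownian motion and $(\zeta_k,U_k)$ is $\mathcal F_{t_k}$-measurable.

Suppose $U_k\sim u_k$. The label is drawn from the conditional law of $\zeta$ given $U$ in Equation (5), and the next Brownian increment is independent of $\mathcal F_{t_k}$. So $(\zeta_k,U_k,V_k)$ has the law of $(\zeta,U,V)$. A reset then has probability $\int(v_k-u_{k+1})^+=\int(u_{k+1}-v_k)^+$, and $U_{k+1}$ has density

$$v_k\wedge u_{k+1}+(u_{k+1}-v_k)^+=u_{k+1}.$$

By induction, these statements hold at every step. The probability of any reset is at most $e(\varepsilon,N)$.

Put $\lambda_s=\zeta_k$ for $s\in I_k$, and $Y_s=(s,X_s)$. Since $\zeta_k\sim\mathrm m_k$,

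$$\mathbb E\int_0^TH(\lambda_s)\,\mathrm ds=\int H\,\mathrm{dm}\qquad\text{for every nonnegative or bounded Borel }H. \tag{A.4}$$

Write $\zeta_k=(S_k,\xi_k)$. If no reset occurs, then for $s\in I_k$,

$$|\lambda_s-Y_s|\le\delta+|\xi_k-U_k|+\delta|b(\zeta_k)|+|\sigma(\zeta_k)(W_s-W_{t_k})|.$$

Therefore

$$\mathbb E\int_0^T1\wedge|\lambda_s-Y_s|\,\mathrm ds\le T\big(e(\varepsilon,N)+\delta+\varepsilon\sqrt d\big)+\int\big(\delta|b|+\sqrt\delta\,|\sigma|\big)\mathrm{dm}. \tag{A.5}$$

Take $\varepsilon_n=1/n$. By Lemma 1, choose $N_n>n$ with $e(\varepsilon_n,N_n)\le1/n$, and mark the resulting processes with a superscript $n$. The right side of Equation (A.5) tends to zero. By narrow continuity, $X_0^n$ converges in law to $q_0$.

**Step 2: replacing the coefficients.** For a progressively measurable pair $\Gamma=(B,\Sigma)$, define

$$\mathcal S(\Gamma)_t=\int_0^tB_s\,\mathrm ds+\int_0^t\Sigma_s\,\mathrm dW_s,\qquad \|\Gamma\|_*=\mathbb E\int_0^T|B_s|\,\mathrm ds+2\Big(\mathbb E\int_0^T|\Sigma_s|^2\mathrm ds\Big)^{1/2},$$

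using the Brownian motion of the space on which $\Gamma$ is defined. Doob's inequality gives

$$\mathbb E\sup_t|\mathcal S(\Gamma)_t|\le\|\Gamma\|_*. \tag{A.6}$$

With $c=(b,\sigma)$, we have $X^n=X_0^n+\mathcal S(c(\lambda^n))$. Given $\eta>0$, choose a bounded Lipschitz pair $\tilde c=(\tilde b,\tilde\sigma)$ on $Q$ with $\int|b-\tilde b|\,\mathrm{dm}+2\|\sigma-\tilde\sigma\|_q\le\eta$. By Equation (A.4),

$$\|c(\lambda^n)-\tilde c(\lambda^n)\|_*\le\eta\qquad\text{for every }n. \tag{A.7}$$

**Step 3: tightness.** The processes $\mathcal S(\tilde c(\lambda^n))$ have uniformly bounded coefficients, so they are tight by Kolmogorov's criterion. Equations (A.6) and (A.7), with Markov's inequality, give

$$\mathbb P\big(\operatorname{osc}_\theta(X^n)>3\alpha\big)\le\mathbb P\big(\operatorname{osc}_\theta(\mathcal S(\tilde c(\lambda^n)))>\alpha\big)+\eta/\alpha.$$

Take the supremum over $n$, let $\theta\to0$, and then let $\eta\to0$. This proves that $(X^n)$ is tight. Along a subsequence, $(X^n,W^n)$ converges in law in $C([0,T];\mathbb R^{d+r})$. From now on, $(X,W)$ denotes the limit and $Y_s=(s,X_s)$.

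For $s<t$, the increment $W^n_t-W^n_s$ has law $\mathcal N(0,(t-s)\mathrm{Id})$ and is independent of $(X^n,W^n)|_{[0,s]}$. Both properties pass to weak limits. Thus $W$ is a Brownian motion for the filtration generated by $(X,W)$, and hence for its usual augmentation.

**Step 4: the marginals.** For bounded Lipschitz $H$ on $Q$, Equations (A.4) and (A.5) give

$$\mathbb E\int_0^TH(Y_s)\,\mathrm ds=\lim_n\mathbb E\int_0^TH(Y^n_s)\,\mathrm ds=\int H\,\mathrm{dm}.$$

Hence $\mathrm ds\,\mathrm{Law}(X_s)(\mathrm dx)=\mathrm ds\,q_s(\mathrm dx)$. Both curves are narrowly continuous, so $X_s\sim q_s$ for every $s$. In particular, $\|c(Y)\|_*<\infty$ and $\|c(Y)-\tilde c(Y)\|_*\le\eta$.

**Step 5: the equation.** For $\theta>0$, put $Y^\theta_s=Y_{\theta\lfloor s/\theta\rfloor}$, and define $Y^{n,\theta}$ likewise. By bounded convergence, $\omega(\theta):=\|\tilde c(Y)-\tilde c(Y^\theta)\|_*$ tends to zero with $\theta$. By Equation (A.7),

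$$\|c(\lambda^n)-\tilde c(Y^{n,\theta})\|_*\le\eta+\|\tilde c(\lambda^n)-\tilde c(Y^n)\|_*+\|\tilde c(Y^n)-\tilde c(Y^{n,\theta})\|_*. \tag{A.8}$$

As $n\to\infty$, the middle term tends to zero by Equation (A.5), because $\tilde c$ is bounded and Lipschitz. The last term tends to $\omega(\theta)$, because its two time integrals are bounded continuous functions of the path.

Fix $t$. The quantity $R=X_t-X_0-\mathcal S(\tilde c(Y^\theta))_t$ is a finite sum that depends continuously on $(X,W)$. The same function of $(X^n,W^n)$ equals $R^n=\mathcal S\big(c(\lambda^n)-\tilde c(Y^{n,\theta})\big)_t$. So $R^n\to R$ in law, and Equations (A.6) and (A.8) give

$$\mathbb E|R|\le\liminf_n\mathbb E|R^n|\le\eta+\omega(\theta).$$

Step 4 gives $\|c(Y)-\tilde c(Y^\theta)\|_*\le\eta+\omega(\theta)$ as well. Consequently,

$$\mathbb E\big|X_t-X_0-\mathcal S(c(Y))_t\big|\le2\eta+2\omega(\theta).$$

Let $\theta\to0$ and then $\eta\to0$. By continuity of paths, $X=X_0+\mathcal S(c(Y))$ almost surely, which is the required equation. ∎

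## B Theorem 1: Proof of the General Diffusion Form

**Finite action gives a realization.** Suppose $\mathcal A<\infty$. For every real $t$,

$$2t\,\ell(\phi)-t^2\|\sigma^\top\nabla\phi\|_q^2=-2\mathcal J(t\phi)\le\mathcal A.$$

Hence $\ell(\phi)^2\le\mathcal A\,\|\sigma^\top\nabla\phi\|_q^2$, so $\ell$ is a well-defined bounded linear functional of $\sigma^\top\nabla\phi$. Riesz representation gives $h^*\in\mathsf G$, which we take to be Borel, such that

$$\ell(\phi)=\int h^*\cdot\sigma^\top\nabla\phi\,\mathrm{dm},\qquad\text{and hence}\qquad \mathcal J(\phi)=\tfrac12\|\sigma^\top\nabla\phi-h^*\|_q^2-\tfrac12\|h^*\|_q^2. \tag{B.1}$$

The second identity extends $\mathcal J$ continuously to $\mathsf G$, shows that $h^*$ is its unique minimizer, and gives $\mathcal A=\|h^*\|_q^2$.

The first identity is Equation (4) for $b=b^0+\sigma h^*$. This drift is $\mathrm m$-integrable, since $2|\sigma h^*|\le|\sigma|^2+|h^*|^2$. Proposition 1 therefore supplies a realization with $\beta_s=h^*_s(X_s)$, whose energy is $\|h^*\|_q^2$.

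**Every realization costs at least the action.** Given any realization, apply Itô's formula to $\phi_s(X_s)$. The boundary terms vanish, and the stochastic integral has mean zero because $\sigma^\top\nabla\phi\in L^2(\mathrm m)$. Thus $\ell(\phi)=\mathbb E\int_0^T\beta_s\cdot(\sigma^\top\nabla\phi)(s,X_s)\,\mathrm ds$, and

$$0\le\mathbb E\int_0^T\big|\beta_s-(\sigma^\top\nabla\phi)(s,X_s)\big|^2\mathrm ds=\mathbb E\int_0^T|\beta_s|^2\mathrm ds+2\mathcal J(\phi). \tag{B.2}$$

Taking the infimum over $\phi$ gives $\mathcal A\le\mathbb E\int_0^T|\beta_s|^2\mathrm ds<\infty$. Also $\Psi_s(X_s)\sim(\Psi_s)_\#q_s=\pi$. This proves (a) and (b). Letting $\sigma^\top\nabla\phi\to h^*$ in Equation (B.2) shows further that the excess energy is exactly $\mathbb E\int_0^T|\beta_s-h^*_s(X_s)|^2\mathrm ds$.

**Zero action.** If $\mathcal A=0$, then $h^*=0$, so $\ell=0$ by Equation (B.1). If $\ell=0$, then $\mathcal A=0$ by Equation (2). The identity $\ell=0$ is the distributional equation in (c). Under the hypotheses of (d), a Brownian motion with initial law $\pi$ is a realization with $\beta=0$, so $h^*=0$ by Equation (7). ∎

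## C Related work

**Superposition by regularization.** Proposition 1 is Theorem 2.5 of Trevisan (2016), written for stochastic equations. It extends the deterministic principle (Ambrosio et al., 2008, Section 8.2) and the bounded case (Figalli, 2008). Two ideas used here come from those proofs: blurring the marginals, and approximating the coefficients by continuous ones in an integral norm. Their mollified drift has the form $((bq)*\gamma)/(q*\gamma)$. Apart from the averaging over a time cell, this is the conditional mean of our sampled drift $b(\zeta_k)$ given $U_k$. Bogachev et al. (2021) weaken the integrability assumption, using a uniqueness theorem for the smoothed equation and Trevisan's modulus estimate. Theorem 1 does not need that extension, and we do not reprove it.

**Concatenation and discrete approximation.** Brunick & Shreve (2013) join path fragments while preserving the law of each fragment, which is the idea behind Equation (A.4). Their fragments are cut from an existing Itô process, whereas ours must be built from the equation. Lisini (2007) glues optimal couplings to represent absolutely continuous Wasserstein curves. Approximations with exact marginals also underlie Echeverría's theorem (Ethier & Kurtz, 1986, Theorem 4.9.17) and its controlled extensions (Kurtz & Stockbridge, 2001), where the control plays a role similar to our label. Trevisan notes that the modulus-of-continuity problem remains if one starts from Echeverría's theorem. The gluing rule in Algorithm 1 is the standard maximal coupling (Lindvall, 1992). Taking limits jointly with the Brownian motion, through Riemann sums, goes back to Skorokhod (1965).

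**Action functionals.** Appendix B condenses the variational argument of Anonymous (2026), who relate the objective to entropic Action Matching (Neklyudov et al., 2023). The Hilbert-space representation of such an action appears in Dawson & Gärtner (1987). Finite-energy diffusions with prescribed marginals were constructed, under stronger assumptions on the reference diffusion, by Mikami (1990) and Cattiaux & Léonard (1994).
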